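\documentclass[a4paper,11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage{appendix}
\usepackage[colorlinks,linkcolor=blue,citecolor=blue]{hyperref}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\DeclareMathOperator{\rad}{rad}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Ent}{Ent}
\DeclareMathOperator{\sign}{sign}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\G}{\mathbb G}
\newcommand{\GG}{\mathcal G}
\newcommand{\JJ}{\mathcal J}
\newcommand{\Sym}{\mathcal S}
\DeclarePairedDelimiter\abs{\lvert}{\rvert}
\DeclarePairedDelimiter\norm{\lVert}{\rVert}
\DeclarePairedDelimiterX\ip[2]{\langle}{\rangle}{#1,#2}

\title{On the Deviation of Random Sign Matrices in Symmetric Norms via Block Averaging}
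\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We prove a matrix deviation inequality for random sign matrices that holds in all symmetric norms at once. The bound is the Gaussian complexity of the set plus $\sqrt{\ln\ln N}$ times its radius, where $N$ is the number of rows. In contrast with the Gaussian case, the second term is needed even for a single norm. We also obtain the $\ell^p$ matrix deviation inequality for all $3\le p\le\infty$ simultaneously, with an absolute constant. The proof replaces rotation invariance by averaging over blocks of coordinates.
\end{abstract}

\section{Introduction}

Let $A$ be an $N\times d$ matrix whose entries are independent uniform random signs, and let $T\subset\R^d$ be bounded. The $\ell^p$ matrix deviation inequality says that $\norm{Av}_p$ stays close to its mean, uniformly over $v\in T$. Abdalla and Vershynin \cite{AV} combined it with an upper bound on order statistics to give a short proof of the concentration of simple tensors, a theorem of Al-Ghattas, Chen and Sanz-Alonso \cite{ACS}. Their two ingredients concern the same object, since $\norm{Av}_p$ is a function of the order statistics of $Av$. Do the order statistics themselves obey a deviation inequality?

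A norm on $\R^N$ depends only on the order statistics of the absolute values exactly when it is \emph{symmetric}, that is, invariant under permutations and sign changes of the coordinates. Let $\Sym_p$ be the set of symmetric norms on $\R^N$ that are bounded above by $\norm{\cdot}_p$. We ask for the size of
\begin{equation}\label{eq:problem}
\Delta_p(T)\coloneqq\E\sup_{\norm{\cdot}\in\Sym_p}\ \sup_{v\in T}\abs[\Big]{\norm{Av}-\E\norm{Av}}.
\end{equation}
The main case is $p=2$. It covers every symmetric norm, including Orlicz, Lorentz and top-$k$ norms, normalized by its Euclidean Lipschitz constant. The natural parameters of $T$ are
$$
\rad(T)\coloneqq\sup_{v\in T}\norm v_2
\quad\text{and}\quad
\gamma(T)\coloneqq\E\sup_{v\in T}\abs{\ip gv},\qquad g\sim N(0,I_d).
$$

For a Gaussian matrix and any one norm bounded by $\norm\cdot_2$, Schechtman \cite{Sch} showed that the deviation is at most a constant times $\gamma(T)$. His argument uses rotation invariance, and \cite[Remark 11.1.9]{Ver} asks what happens for other distributions. For subgaussian matrices, the Euclidean norm was treated by Liaw, Mehrabian, Plan and Vershynin \cite{LMPV}, with the optimal dependence on the subgaussian constant $K$ found in \cite{JLPY}. Sheu and Wang \cite{SW} treated the $\ell^p$ norm for each $p<\infty$, with a constant of the form $C_pK^{4p+4}$. These proofs use that $\norm{Av}_p^p$ is a sum of independent terms.

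Other available tools do not give such a bound for \eqref{eq:problem}. Talagrand's convex concentration inequality \cite{Tal95} handles one norm and one vector. Bartl and Mendelson \cite{BM1} control the Euclidean distance from the sorted vector $Av$ to a deterministic profile, but for signs this distance can be of order $N^{1/4}$ even for one unit vector. They also show that the uniform Dvoretzky--Kiefer--Wolfowitz inequality fails for signs on very small sets \cite[Example 1.11]{BM2}. Finally, an argument that uses only subgaussianity must lose at least $\sqrt{\ln N}$; see \cite{HT} for this phenomenon. Indeed, if the entries have absolute value $\sqrt{\ln N}$ with probability $1/N$ and $1$ otherwise, then $\norm{Ae_1}_\infty$ fluctuates by that amount.

We show that for signs the loss is additive and of order $\sqrt{\ln\ln N}$. Throughout the paper $N\ge3$, the letters $C,c$ denote positive absolute constants, and $\lesssim$ hides an absolute constant.

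\begin{theorem}\label{thm:main}
For every bounded set $T\subset\R^d$,
$$
\Delta_2(T)\lesssim\gamma(T)+\sqrt{\ln\ln N}\,\rad(T).
$$
\end{theorem}

Thus Schechtman's bound holds for sign matrices, in all symmetric norms at once, as soon as the effective dimension $\gamma(T)^2/\rad(T)^2$ exceeds $\ln\ln N$. The term $\gamma(T)$ is needed already for the Euclidean norm and the sphere. One might blame the second term on the supremum over norms, since the variances of $N$ Gaussian order statistics add up to order $\ln\ln N$ (see \cite{BL}). However, it is present for a single norm.

\begin{theorem}\label{thm:lower}
For every sufficiently large $N$, there are a norm in $\Sym_2$, a dimension $d$ and a finite set $T\subset\R^d$ with $1\le\rad(T)\le3$ and $\gamma(T)\le3$ such that
$$
\E\sup_{v\in T}\Big(\norm{Av}-\E\norm{Av}\Big)\gtrsim\sqrt{\ln\ln N}.
$$
\end{theorem}

Together, the two theorems show that the best constant in Schechtman's inequality, for sign matrices and symmetric norms on $\R^N$, is of order exactly $\sqrt{\ln\ln N}$. The additional term is specific to $p=2$.

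\begin{theorem}\label{thm:p}
Let $1\le p\le\infty$, $p\ne2$. For every bounded set $T\subset\R^d$,
$$
\Delta_p(T)\lesssim\frac{\max\{1,N^{1/p-1/2}\}}{\abs{1/p-1/2}}\,\gamma(T).
$$
\end{theorem}

\begin{corollary}\label{cor:lp}
For every bounded set $T\subset\R^d$,
$$
\E\sup_{3\le p\le\infty}\ \sup_{v\in T}\abs[\Big]{\norm{Av}_p-\E\norm{Av}_p}\lesssim\gamma(T).
$$
\end{corollary}

The corollary follows because all of these norms belong to $\Sym_3$. So, for signs, the deviation inequality behind the tensor bound of \cite{AV} does not deteriorate with the order $p$ when it is centered at the mean.

\section{Block Averaging Approach}

Let $Z$ be uniform on $\{-1,1\}^d$, and let $Z_1,\dots,Z_N$ be the rows of $A$. For $x\in\R^N$, write $x^*$ for the nonincreasing rearrangement of $(\abs{x_i})$. For real $0<k\le N$, let
$$
S_k(x)\coloneqq\int_0^kx^*_{\lceil r\rceil}\,dr.
$$
This is a norm, and for integer $k$ it equals $x_1^*+\dots+x_k^*$. Put $n\coloneqq\lfloor\log_2N\rfloor$ and $k_j\coloneqq2^{-j}N$. We call $j\in\{0,\dots,n\}$ a \emph{scale}. Since $S_k(x)/k$ is nonincreasing in $k$, Hardy's inequality gives
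\begin{equation}\label{eq:hardy}
\sum_{j\ge0}\frac{S_{k_j}(x)^2}{k_j}\le2\int_0^N\Big(\frac{S_k(x)}k\Big)^2dk\le8\norm x_2^2.
\end{equation}
The quantiles and the \emph{profile} $\mu(v)\in\R^N$ of a vector $v$ are
$$
q_v(\delta)\coloneqq\min\big\{\tau\ge0:\PP\{\abs{\ip Zv}>\tau\}\le\delta\big\},
\qquad
\mu(v)_i\coloneqq N\int_{(i-1)/N}^{i/N}q_v(\delta)\,d\delta.
$$
Both upper bounds will follow from the next result.

\begin{theorem}[Deviation of order statistics]\label{thm:order}
Define $D(v)\in\R^{n+1}$ by
$$
D_j(v)\coloneqq\max_{k\in\mathbb N,\ k_{j+1}<k\le k_j}\frac{\abs{S_k(Av)-S_k(\mu(v))}}{\sqrt k},\qquad0\le j\le n.
$$
Then
$$
\E\sup_{v\in T}\norm{D(v)}_2\lesssim\gamma(T)+\sqrt{\ln\ln N}\,\rad(T),
\qquad
\E\sup_{v\in T}\norm{D(v)}_\infty\lesssim\gamma(T).
$$
\end{theorem}

We will run a chaining argument for the excesses $(\abs{\ip Zv}-\tau)_+$ over high thresholds $\tau$. The difficulty is that, on the rare event of probability $\delta$ where an excess is positive, an increment $\ip Z{v-u}$ can be as large as $\sqrt{\ln(1/\delta)}\,\norm{v-u}_2$. Our main lemma removes this factor by a careful choice of $u$.

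Say that a function $f$ on the cube is \emph{$(\delta,\rho)$-sparse} if
$$
\PP\{\abs{f(Z)}>x\}\le C\delta\exp(-cx^2/\rho^2)\quad\text{for all }x\ge0.
$$
Such a function satisfies
\begin{equation}\label{eq:moments}
\PP\{f(Z)\ne0\}\lesssim\delta
\quad\text{and}\quad
\norm{f(Z)}_{L^p}\lesssim p\rho\,\delta^{1/p}\quad\text{for all }p\ge1.
\end{equation}
The sum of a $(\delta,\rho)$-sparse and a $(\delta,\rho')$-sparse function is $(\delta,\rho+\rho')$-sparse, with $C$ doubled. We only use this for a bounded number of summands.

\begin{lemma}[Block averaging]\label{lem:block}
Let $t\ge1$ and $a\in B_2^d$. There is a set $\mathcal N_t(a)\subset B_2^d$ of cardinality at most $e^{Ct}$ such that, for every $v\in B_2^d$, some $u\in\mathcal N_t(a)$ has the following property. Let $\rho\ge\norm{v-a}_2+t^{-2/3}$. Then $\norm{u-v}_2\le3\rho$, and the function
$$
z\mapsto\big(\abs{\ip zv}-\tau\big)_+-\big(\abs{\ip zu}-32\rho-\tau\big)_+
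$$
is $(\delta,\rho)$-sparse whenever $e^{-t^2}\le\delta\le1$ and $\tau\ge q_v(\delta)$.
\end{lemma}

\begin{remark}[The idea]
We group the coordinates into blocks on which $a$ is almost constant, and average $v$ over each block. By exchangeability, this amounts to conditioning $\ip Zv$ on the block sums of $Z$. What remains is centered and subgaussian even when the block sums are atypical. The conditioning is modeled on Schechtman's Gaussian argument \cite{Sch}. There are far fewer than $t$ blocks, so chaining can afford to record all the averages.
\end{remark}

The second lemma says that the excess over a high threshold is small. It is a moment form of the local tail bounds of Devroye and Lugosi \cite{DL}.

\begin{lemma}[Overshoot]\label{lem:over}
Let $u\in B_2^d$, $0<\delta\le1$ and $\tau\ge q_u(\delta)$. Then
$$
\norm[\big]{(\abs{\ip Zu}-\tau)_+}_{L^p}\lesssim\frac{p\,\delta^{1/p}}{\sqrt{\ln(e/\delta)}}\quad\text{for all }p\ge1.
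$$
\end{lemma}

The third lemma bounds one link of the chain at many scales at once. As in \cite{Men,AV}, we use cancellation for long sums and absolute values for short ones. For a function $f$ on the cube, write $\G f\coloneqq\sum_{i=1}^N(f(Z_i)-\E f(Z))$, and let $S_k(f)$ stand for $S_k$ of the vector $(f(Z_i))_{i\le N}$. Set
$$
[f]_{j,t}\coloneqq\frac1{\sqrt{k_j}}\cdot
\begin{cases}
\abs{\G f}&\text{if }t\le k_j,\\
S_{k_j}(f)+N\,\E\abs{f(Z)}&\text{if }t>k_j.
\end{cases}
$$

\begin{lemma}[Many scales]\label{lem:scales}
Let $t,r\ge1$, and let $\JJ$ be a set of scales with $\abs\JJ\lesssim t$. If $f_j$ is $(2^{-j},\rho)$-sparse for each $j\in\JJ$, then with probability at least $1-2e^{-rt}$,
$$
\Big(\sum_{j\in\JJ}[f_j]_{j,t}^2\Big)^{1/2}\lesssim r\rho\sqrt t.
$$
For the scales with $t\le k_j$, it is enough that $f_j$ satisfy \eqref{eq:moments} with $\delta=2^{-j}$.
\end{lemma}

The lemmas are proved in Appendices \ref{a:block} and \ref{a:other}. We first use them.

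\begin{proof}[Proof of Theorem \ref{thm:order}]
By homogeneity, assume $\rad(T)=1$. Then $\gamma(T)\gtrsim1$.

\smallskip
{\em Step 1: From order statistics to thresholds.}
Fix $v\in T$, and write $q_j\coloneqq q_v(2^{-j})$, so that $q_0=0$. For $\tau\ge0$, let
$$
y_\tau(z)\coloneqq(\abs{\ip zv}-\tau)_+,\qquad
M(\tau)\coloneqq N\,\E y_\tau(Z),\qquad
\widehat M(\tau)\coloneqq\sum_{i=1}^Ny_\tau(Z_i).
$$
For each scale $j$, define
\begin{equation}\label{eq:ej}
e_j(v)\coloneqq\frac1{\sqrt{k_j}}\max_{q_j\le\tau\le q_{j+1}}
\max\Big\{0,\ S_{k_j}(y_\tau)-M(\tau),\ M(\tau)-\widehat M(\tau)\Big\}.
\end{equation}
We claim that
\begin{equation}\label{eq:De}
D_j(v)\lesssim k_j^{-1/2}+\sum_{i=0}^n2^{-\abs{i-j}/2}e_i(v).
\end{equation}

Let $k\in(k_{j+1},k_j]$ be an integer. We have
$$
Q\coloneqq S_k(\mu(v))=\min_{\tau\ge0}\big(k\tau+M(\tau)\big),
$$
and the minimum is attained at $\tau=q_v(k/N)\in[q_j,q_{j+1}]$. For this $\tau$,
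$$
S_k(Av)\le k\tau+S_{k_j}(y_\tau)\le Q+e_j\sqrt{k_j}.
$$

For the lower bound, let $\hat\tau\coloneqq(Av)_k^*$, so that $S_k(Av)=k\hat\tau+\widehat M(\hat\tau)$. If $\hat\tau>q_{n+1}$, then $S_k(Av)\ge Q-M(\hat\tau)\ge Q-C$ by Lemma \ref{lem:over}. Otherwise $\hat\tau\in[q_l,q_{l+1}]$ for some scale $l$, and $S_k(Av)\ge Q-e_l\sqrt{k_l}$. This is enough if $l\ge j-1$.

Suppose that $l\le j-2$. For $l\le i\le j-2$, put $\tau=\max\{q_i,\hat\tau\}$ and $\tau'=q_{i+1}$. Fewer than $k\le k_i/4$ coordinates of $Av$ exceed $\tau$ in absolute value. Hence $\widehat M(\tau')=S_{k_i}(y_{\tau'})$, and
$$
\frac{k_i}2(\tau'-\tau)\le M(\tau)-M(\tau')
\le\widehat M(\tau)-\widehat M(\tau')+2e_i\sqrt{k_i}
\le\frac{k_i}4(\tau'-\tau)+2e_i\sqrt{k_i}.
$$
Thus $\tau'-\tau\le8e_i/\sqrt{k_i}$, and summing over $i$ bounds $q_{j-1}-\hat\tau$. It follows that
$$
S_k(Av)\ge k\hat\tau+\widehat M(q_{j-1})
\ge Q-e_{j-1}\sqrt{k_{j-1}}-8k_j\sum_{i\le j-2}\frac{e_i}{\sqrt{k_i}}.
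$$
This proves \eqref{eq:De}. By Young's convolution inequality, it now suffices to prove the theorem with $e(v)$ in place of $D(v)$.

\smallskip
{\em Step 2: Entry levels.}
Each scale $j$ will enter the chain at its own level $s(j)$. Call $j$ \emph{ordinary} if $k_j\ge2n+2$, and \emph{extreme} otherwise. For ordinary $j$, let $s(j)$ be the least integer with $2^{s(j)}\ge j+1$. Note that then $2^{s(j)}\le k_j$. For extreme $j$, let $s(j)=s_*$, the least integer with $4^{s_*}\ge n$.

We split the scales into \emph{groups}. The ordinary scales with a common entry level $\ell$ form a group, of size at most $2^\ell$. The extreme scales form one more group, of size at most $C(s_*+1)$, and they all satisfy $j+1\gtrsim n$. There are at most $C\ln\ln N$ groups. At most $C2^s$ scales have $s(j)\le s$, and each of them satisfies
\begin{equation}\label{eq:range}
2^{-j}\ge\exp(-4^s).
\end{equation}

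\smallskip
{\em Step 3: Generic chaining.}
The majorizing measure theorem \cite[Chapter 2]{Tal21} provides sets $T_s\subset T$ with $\abs{T_s}\le2^{2^s}$, and maps $\pi_s:T\to T_s$, such that $\sum_{s\ge0}2^{s/2}\norm{v-\pi_sv}_2\lesssim\gamma(T)$ for all $v\in T$. Given $v$, let $\rho_s$ be the least number in $\{2^i:i\in\mathbb Z\}$ that is at least $\norm{v-\pi_sv}_2+2^{-2s/3}$. Then
\begin{equation}\label{eq:MM}
\sum_{s\ge0}2^{s/2}\rho_s\lesssim\gamma(T).
\end{equation}
Let $u_s\in\mathcal N_{2^s}(\pi_sv)$ be the point that Lemma \ref{lem:block} assigns to $v$, and put
$$
f_s(z)\coloneqq\abs{\ip z{u_s}}-32\rho_s.
$$

Take any thresholds $\tau_j\in[q_j,q_{j+1}]$, one for each scale. For $s\ge s(j)$, let $\tau_{j,s}$ be $\tau_j$ rounded up to a multiple of $2^{s(j)/2-s}$, and set
$$
R_{j,s}\coloneqq(f_s-\tau_{j,s})_+.
$$
As $s\to\infty$, these functions converge to $y_{\tau_j}$ on the cube. Each link of the chain splits into a change of direction and a change of threshold:
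$$
R_{j,s+1}-R_{j,s}
=\underbrace{(f_{s+1}-\tau_{j,s})_+-R_{j,s}}_{\eqqcolon U_{j,s}}
+\underbrace{R_{j,s+1}-(f_{s+1}-\tau_{j,s})_+}_{\eqqcolon V_{j,s}}.
$$

By \eqref{eq:range}, Lemma \ref{lem:block} applies with $\delta=2^{-j}$ and $\tau=\tau_{j,s}\ge q_j$, at both levels $s$ and $s+1$. Comparing the two terms of $U_{j,s}$ with $y_{\tau_{j,s}}$, we find that
\begin{equation}\label{eq:U}
U_{j,s}\text{ is }(2^{-j},\rho_s+\rho_{s+1})\text{-sparse}.
\end{equation}
The same comparison gives the first of the following bounds, and Lemma \ref{lem:over}, applied to $u_s$, then gives the second:
\begin{equation}\label{eq:R}
\PP\{R_{j,s}(Z)\ne0\}\lesssim2^{-j},\qquad
\norm{R_{j,s}(Z)}_{L^p}\lesssim\frac{p\,2^{-j/p}}{\sqrt{j+1}}.
\end{equation}
The grids are nested, so $0\le V_{j,s}\le\min\{2^{s(j)/2-s},R_{j,s+1}\}$. Therefore
\begin{equation}\label{eq:V}
V_{j,s}\text{ is }(2^{-j},2^{s(j)/2-s})\text{-sparse}.
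\end{equation}

\smallskip
{\em Step 4: Counting.}
Call the tuple $\big(u_s,\rho_s,(\tau_{j,s})_{j:\,s(j)\le s}\big)$ the \emph{state} at level $s$. We claim that it takes at most $\exp(C2^s)$ values as $v$ and the thresholds vary. This is clear for $u_s$, and $\rho_s$ takes at most $C(s+1)$ values.

The thresholds are nondecreasing in $j$, and $\tau_j\le2\sqrt{j+1}$ by Hoeffding's inequality. So, in the ordinary group with entry level $\ell\le s$, the numbers $\tau_{j,s}$ form a nondecreasing sequence of length at most $2^\ell$ in a grid of $2^{s+1}+1$ points. The ordinary groups together allow at most
$$
\prod_{\ell=0}^s\binom{2^{s+1}+2^\ell}{2^\ell}
\le\prod_{\ell=0}^s\big(3e\,2^{s-\ell}\big)^{2^\ell}\le\exp(C2^s)
$$
choices. If $s\ge s_*$, the extreme group adds at most $C(s+1)$ thresholds, each with at most $2^{2s+3}$ possible values. The claim follows.

\smallskip
{\em Step 5: Union bound.}
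Let $s'(j)$ be the least $s\ge s(j)$ with $2^s>k_j$. For ordinary $j$ we have $2^{s'(j)}\le2k_j$. Let $r$ exceed a large absolute constant. We claim that, with probability at least $1-e^{-r/2}$, the following bounds hold for all $v\in T$, all choices of thresholds, all $s\ge0$, and all groups $\GG$ with entry level $\ell\le s$:
\begin{align}
\Big(\sum_{j:\,s(j)\le s}[U_{j,s}]_{j,2^s}^2\Big)^{1/2}&\lesssim r2^{s/2}(\rho_s+\rho_{s+1}),\label{eq:a}\\
\Big(\sum_{j\in\GG}[V_{j,s}]_{j,2^s}^2\Big)^{1/2}&\lesssim r2^{(\ell-s)/2},\label{eq:b}\\
\Big(\sum_{j\in\GG}\frac{(\G R_{j,\ell})^2}{k_j}\Big)^{1/2}&\lesssim r,\label{eq:c}\\
\#\{i:R_{j,s'(j)}(Z_i)\ne0\}&\lesssim rk_j\quad\text{for every ordinary }j.\label{eq:d}
\end{align}

First fix the states involved. By Lemma \ref{lem:scales}, \eqref{eq:U} and \eqref{eq:V}, each of \eqref{eq:a} and \eqref{eq:b} fails with probability at most $2\exp(-r2^s)$.

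For an ordinary group, \eqref{eq:c} follows from \eqref{eq:R} and Lemma \ref{lem:scales} with $t=2^\ell$ and $\rho=2^{-\ell/2}$. For the extreme group, put $t=2^{s_*}\le2\sqrt n$. Bernstein's inequality \cite[Theorem 2.10]{BLM} and \eqref{eq:R} show that, for each extreme $j$, with probability at least $1-2e^{-rt}$,
$$
\frac{\abs{\G R_{j,s_*}}}{\sqrt{k_j}}
\lesssim\frac{\sqrt{k_jrt}+rt}{\sqrt{nk_j}}
\lesssim r\big(n^{-1/4}+k_j^{-1/2}\big).
$$
The squares of these bounds add up to at most $Cr^2$.

The count in \eqref{eq:d} is binomial with mean at most $Ck_j$. So \eqref{eq:d} fails with probability at most $\exp(-r2^{s'(j)})$.

By Step 4, the total failure probability is at most $\sum_{s\ge0}\exp(C2^s-r2^s)$, which is below $e^{-r/2}$.

\smallskip
{\em Step 6: Summing the chain.}
Work on the event of Step 5. Fix $v$, and let each $\tau_j$ attain the maximum in \eqref{eq:ej}. Put
$$
B_j'\coloneqq\sum_{s\ge s(j)}[U_{j,s}]_{j,2^s},\qquad
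B_j''\coloneqq\frac{\abs{\G R_{j,s(j)}}}{\sqrt{k_j}}+\sum_{s\ge s(j)}[V_{j,s}]_{j,2^s},
$$
and $B_j\coloneqq B_j'+B_j''$. The triangle inequality, \eqref{eq:MM} and \eqref{eq:a}--\eqref{eq:c} give
\begin{equation}\label{eq:B}
\norm{B'}_2\lesssim r\gamma(T),\qquad
\sum_{j\in\GG}(B_j'')^2\lesssim r^2\quad\text{for every group }\GG.
\end{equation}

Write $y=y_{\tau_j}$ and $R=R_{j,s'(j)}$. The links below level $s'(j)$ control $\G R$, and the others control $y-R$:
$$
\abs{\G R}+S_{k_j}(y-R)+N\,\E\abs{(y-R)(Z)}\le\sqrt{k_j}\,B_j.
$$
Since $R\ge0$, this yields
$$
S_{k_j}(y)\le\sum_iR(Z_i)+S_{k_j}(y-R)\le M(\tau_j)+\sqrt{k_j}\,B_j.
$$
If $j$ is ordinary, we sum $y(Z_i)\ge0$ only over the indices counted in \eqref{eq:d}, and get
$$
\widehat M(\tau_j)\ge\sum_iR(Z_i)-Cr\,S_{k_j}(y-R)\ge M(\tau_j)-Cr\sqrt{k_j}\,B_j.
$$
If $j$ is extreme, then $M(\tau_j)-\widehat M(\tau_j)\le M(\tau_j)\lesssim k_j/\sqrt n$ by Lemma \ref{lem:over}. Altogether,
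$$
e_j(v)\lesssim rB_j+\mathbf 1_{\{j\text{ extreme}\}}\sqrt{k_j/n}.
$$
The last term has a bounded sum of squares. Using \eqref{eq:B} and the bound on the number of groups, we conclude that
$$
\norm{e(v)}_2\lesssim r^2\big(\gamma(T)+\sqrt{\ln\ln N}\big),\qquad
\norm{e(v)}_\infty\lesssim r^2\gamma(T)
$$
for all $v\in T$. Integration in $r$ completes the proof.
\end{proof}

\begin{proof}[Proof of Theorems \ref{thm:main} and \ref{thm:p}]
Take a norm in $\Sym_p$ and vectors $x,y\in\R^N$. Let $\xi$ be a norming functional of $x$, and let $w=\xi^*$. By symmetry,
$$
\norm x-\norm y\le\ip w{x^*-y^*},\qquad\norm w_{p'}\le1,
$$
where $1/p+1/p'=1$. Apply this to $Av$ and $\mu(v)$, in the order that makes the left side nonnegative. Summation by parts, with $w_{N+1}=0$, gives
$$
\abs[\big]{\norm{Av}-\norm{\mu(v)}}
\le\sum_{k=1}^N(w_k-w_{k+1})\abs{S_k(Av)-S_k(\mu(v))}
\le\sum_{j=0}^nb_jD_j(v),
$$
where
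$$
b_j\coloneqq\sqrt{k_j}\,w_{\lfloor k_{j+1}\rfloor+1}\le\sqrt2\,\frac{S_{k_{j+1}}(w)}{\sqrt{k_{j+1}}}.
$$
If $p=2$, then $\norm b_2\le4$ by \eqref{eq:hardy}. If $p\ne2$, H\"older's inequality gives $b_j\le\sqrt2\,k_{j+1}^{1/p-1/2}$, and hence
$$
\norm b_1\lesssim\frac{\max\{1,N^{1/p-1/2}\}}{\abs{1/p-1/2}}.
$$
Theorem \ref{thm:order} now proves both results with $\norm{\mu(v)}$ in place of $\E\norm{Av}$. By Jensen's inequality, changing the center to the mean costs at most a factor of two.
\end{proof}

\section{Optimality}

Unlike in the Gaussian case, the distribution of $\ip Zv$ depends on more than the length of $v$. A symmetric norm can therefore recognize $v$ from $Av$, and apply a different test to each point of $T$. We take the points so close together that all the tests see nearly the same fluctuation.

\begin{proof}[Proof of Theorem \ref{thm:lower}]
{\em Step 1: A limiting model.}
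Let $\Theta\coloneqq[1,1+N^{-1/16}]$ and
$$
v_\theta\coloneqq\big(\theta,(d-1)^{-1/2},\dots,(d-1)^{-1/2}\big)\in\R^d,\qquad\theta\in\Theta.
$$
Every nonempty set $T$ of such vectors satisfies $1\le\rad(T)\le3$ and $\gamma(T)\le3$. As $d\to\infty$ with $N$ fixed, the vectors $Av_\theta$ converge jointly in distribution, with bounded second moments, to
$$
x_\theta\coloneqq g+\theta\varepsilon.
$$
Here $g\sim N(0,I_N)$, and $\varepsilon$ is an independent vector of signs. So it suffices to prove the lower bound for finitely many of the $x_\theta$. We may also use a symmetric norm bounded by $C\norm\cdot_2$, and rescale it at the end.

\smallskip
{\em Step 2: Fluctuations at one scale.}
Let $J\coloneqq\lfloor\frac1{16}\log_2N\rfloor$ and $\kappa_j\coloneqq\lfloor k_j\rfloor$. For $0\le j\le J$, define
$$
F_j(x)\coloneqq\frac{S_{\kappa_j}(x)}{\sqrt{\kappa_j}},\qquad
G_j(\theta)\coloneqq F_j(x_\theta)-\E F_j(x_\theta).
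$$
We claim that
\begin{equation}\label{eq:G}
\E\abs{G_j(1)}\gtrsim\frac1{\sqrt j}\quad(j\ge1),\qquad
\E\sup_{\theta\in\Theta}\abs{G_j(\theta)-G_j(1)}\le2N^{-1/16}\quad(j\ge0).
\end{equation}

For the first bound, condition on $\tau=(g+\varepsilon)^*_{\kappa_j+1}$. The $\kappa_j$ larger absolute values, listed in random order, are then i.i.d.\ variables $Y_i$ with the law of $\abs{g_1+1}$ conditioned to exceed $\tau$. By the Gaussian Mills ratio bound, their density is at most $C(1+\tau)$. Thus $\E\abs{Y_1-Y_1'}\gtrsim1/(1+\tau)$, where primes denote independent copies. For any number $b$, symmetry and Jensen's inequality give, still conditionally on $\tau$,
$$
\E\abs[\Big]{\sum_iY_i-b}\ge\frac12\E\abs[\Big]{\sum_i(Y_i-Y_i')}
\gtrsim\sqrt{\kappa_j}\,\E\abs{Y_1-Y_1'}\gtrsim\frac{\sqrt{\kappa_j}}{1+\tau}.
$$
Also $\kappa_j\E e^{c\tau^2}\le N\,\E e^{c(g_1+1)^2}\le2N$, so $\E\tau\lesssim\sqrt j$. One more use of Jensen's inequality proves the first bound.

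For the second bound, the derivative of $F_j(x_\theta)$ at a fixed $\theta$ is almost surely $\kappa_j^{-1/2}\sum_i\varepsilon_i\sign(g_i+\theta\varepsilon_i)$. The sum runs over the $\kappa_j$ coordinates of largest absolute value. Resampling one pair $(g_i,\varepsilon_i)$ changes this sum by at most $2$, and changes it with probability at most $2\kappa_j/N$. By the Efron--Stein inequality, $\E\,G_j'(\theta)^2\le4$. Integrating $\E\abs{G_j'(\theta)}$ over $\Theta$ proves \eqref{eq:G}.

\smallskip
{\em Step 3: The norm.}
Let $a_j\coloneqq(j\ln J)^{-1/2}$, so that $\sum_{j=1}^Ja_j^2\le2$. For $I\subset[J]$, let $F_I\coloneqq\sum_{j\in I}a_jF_j$. By \eqref{eq:hardy}, $F_I\le C\norm\cdot_2$. Hence
$$
\phi_I(\theta)\coloneqq N^{-1/2}\,\E F_I(x_\theta)
$$
is convex and $C$-Lipschitz on $\R$, and bounded by $C$ on $\Theta$. Since $2^J\le N^{1/16}$, we can choose points $\theta_I\in\Theta$, one for each $I$, at mutual distances at least $N^{-1/8}$.

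To recognize $\theta$, we use the functions
$$
m_1(\theta)\coloneqq\E\abs{g_1+\theta}=N^{-1/2}\,\E F_0(x_\theta),\qquad
m_2(\theta)\coloneqq\sqrt{1+\theta^2}.
$$
The second one describes the Euclidean norm:
\begin{equation}\label{eq:l2}
\E\sup_{\theta\in\Theta}\abs[\big]{\norm{x_\theta}_2-\sqrt N\,m_2(\theta)}
\le\frac{\E\abs[\big]{\norm g_2^2-N}+4\,\E\abs{\ip g\varepsilon}}{\sqrt N}\lesssim1.
\end{equation}
Both functions have second derivatives in $[0,1]$. At $\theta=1$, their Wronskian is
$$
m_1'm_2-m_1m_2'=\frac{\PP\{\abs{g_1}<1\}-2\varphi(1)}{\sqrt2}>0,
$$
where $\varphi$ is the standard Gaussian density. For large $N$, it is therefore bounded away from zero on $\Theta$.

Let $\Lambda\coloneqq N^{1/16}$, and let $\lambda_I$ be a supporting line of $\phi_{[J]\setminus I}(\theta)+\Lambda(\theta-1)^2$ at $\theta_I$. Its value and slope at $\theta_I$ are bounded by an absolute constant. So there are $\alpha_I,\beta_I\in[-C_1,C_1]$, with $C_1$ absolute, for which $\alpha_Im_1+\beta_Im_2$ has the same value and slope at $\theta_I$. Once $\Lambda\ge C_1+1$, we have
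\begin{align}
\alpha_Im_1(\theta)+\beta_Im_2(\theta)
&\le\lambda_I(\theta)+C_1(\theta-\theta_I)^2\nonumber\\
&\le\phi_{[J]\setminus I}(\theta)+\Lambda(\theta-1)^2-(\theta-\theta_I)^2,\label{eq:tangent}
\end{align}
with equality at $\theta_I$. Define
$$
\Phi_I(x)\coloneqq F_I(x)+(\alpha_I+C_1)F_0(x)+(\beta_I+C_1+1)\norm x_2,\qquad
\norm x\coloneqq\max_I\Phi_I(x).
$$
These are symmetric norms bounded by $C\norm\cdot_2$.

\smallskip
{\em Step 4: The deviation.}
Put
$$
h(\theta)\coloneqq\sqrt N\big(\phi_{[J]}(\theta)+\Lambda(\theta-1)^2+C_1m_1(\theta)+(C_1+1)m_2(\theta)\big).
$$
By \eqref{eq:l2} and \eqref{eq:tangent},
$$
\abs[\big]{\E\Phi_I(x_{\theta_I})-h(\theta_I)}\le C,\qquad
\E\Phi_{I'}(x_{\theta_I})\le h(\theta_I)+C-N^{1/4}\quad\text{for }I'\ne I.
$$
The Gaussian and convex Poincar\'e inequalities \cite[Chapter 3]{BLM} show that $\Var\Phi_{I'}(x_\theta)\lesssim1$. Using $(\xi-b)_+\le\xi^2/b$ with $b=N^{1/4}$, we obtain
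$$
\E\norm{x_{\theta_I}}\le h(\theta_I)+C+C2^JN^{-1/4}\le\E\Phi_I(x_{\theta_I})+C.
$$
It follows that
\begin{align*}
\E\max_I\big(\norm{x_{\theta_I}}-\E\norm{x_{\theta_I}}\big)
&\ge\E\max_I\big(\Phi_I(x_{\theta_I})-\E\Phi_I(x_{\theta_I})\big)-C\\
&\ge\E\max_I\sum_{j\in I}a_jG_j(1)-C.
\end{align*}
The last line uses the second bound in \eqref{eq:G}, the bound \eqref{eq:l2}, and $\E\abs{G_0(1)}\lesssim1$. The best set $I$ consists of those $j$ for which $G_j(1)>0$. By the first bound in \eqref{eq:G}, the last expectation is therefore
$$
\frac12\sum_{j=1}^Ja_j\,\E\abs{G_j(1)}\gtrsim\frac1{\sqrt{\ln J}}\sum_{j=1}^J\frac1j\gtrsim\sqrt{\ln\ln N}.
$$
For large $N$, this proves the theorem.
\end{proof}

\section{Remarks}

The upper bounds do not use homogeneity. Replacing the norming functional by a subgradient, one gets Theorems \ref{thm:main} and \ref{thm:p} for all convex functions that are invariant under permutations and sign changes and are $1$-Lipschitz for $\norm\cdot_p$.

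Apart from Lemma \ref{lem:over}, the proof of the upper bounds uses only that the entries are i.i.d., centered and bounded by one. That lemma needs a logarithmic Sobolev inequality. The upper bounds thus also hold for entries uniform on $[-1,1]$, and for any centered distribution with finite support, with constants that depend on the distribution. We do not know whether Theorem \ref{thm:main} holds with one constant for all centered distributions on $[-1,1]$.

\begin{appendices}

\section{Proof of Lemma \ref{lem:block}}\label{a:block}

The very small coordinates of $a$ cannot be grouped into a number of blocks that is independent of $d$. We treat them with the following special case of a theorem of Zaitsev \cite[Theorem 1.1]{Zai}, stated as a coupling by means of the Strassen--Dudley theorem.

\begin{theorem}[Gaussian coupling]\label{thm:zaitsev}
Let $\xi_1,\dots,\xi_m$ be independent centered random vectors in $\R^2$ with $\norm{\xi_i}_2\le\beta$, and let $\lambda>0$. Their sum can be coupled with a centered Gaussian vector $G$ of the same covariance so that
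$$
\PP\Big\{\norm[\Big]{\sum_i\xi_i-G}_2>\lambda\Big\}\le C\exp(-c\lambda/\beta).
$$
\end{theorem}

{\em Step 1: The blocks.}
For $x\in\R^d$ and $H\subset[d]$, let $x_H$ agree with $x$ on $H$ and vanish elsewhere. Put
$$
\eta\coloneqq t^{-2/3},\qquad\beta\coloneqq\frac1{4t^4},\qquad H\coloneqq\{i:\abs{a_i}\le\eta\beta^2\}.
$$
Partition $H^c$ into blocks according to the sign of $a_i$ and the integer part of $\log_{1+\eta}\abs{a_i}$. Let $L$ be the span of the indicators of the blocks, together with $a_H$ if $\norm{a_H}_2\ge\eta$. Then
$$
\dim L\lesssim t^{2/3}\ln(et),\qquad\operatorname{dist}(a,L)\le2\eta.
$$
Let $\mathcal N_t(a)$ be a $\beta$-net of $L\cap B_2^d$ with at most $(3/\beta)^{\dim L}\le e^{Ct}$ points.

Given $v$, let $\bar v$ be its orthogonal projection onto $L$, and let $u$ be a nearest point of the net to $\bar v$. The vector $h\coloneqq v-\bar v$ satisfies $\norm h_2\le\min\{1,2\rho\}$, so $\norm{u-v}_2\le3\rho$. Moreover, $h$ sums to zero on each block, and
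$$
\ip{\bar v_H}{h_H}=0,\qquad\norm{\bar v_H}_\infty\le\beta^2.
$$

\smallskip
{\em Step 2: The small coordinates.}
Let $H_1\coloneqq\{i\in H:\abs{h_i}>\beta\}$ and $H_0\coloneqq H\setminus H_1$. Since $\abs{H_1}\le\beta^{-2}$, we have
$$
\norm{\bar v_{H_1}}_2\le\beta,\qquad
\abs{\ip{\bar v_{H_0}}{h_{H_0}}}=\abs{\ip{\bar v_{H_1}}{h_{H_1}}}\le\beta.
$$
The pair $(\ip Z{\bar v_{H_0}},\ip Z{h_{H_0}})$ is a sum of independent centered vectors of length at most $2\beta$. Couple it with a Gaussian pair $(G_1,G_2)$ by Theorem \ref{thm:zaitsev} with $\lambda=1/t$. We do this independently of the coordinates of $Z$ outside $H_0$.

If $\Var G_1\le\beta$, set $(G_1',G_2')=(0,G_2)$. Otherwise, set $(G_1',G_2')=(G_1,G_2-\E[G_2\mid G_1])$. In both cases $G_1'$ and $G_2'$ are independent, $\Var(G_i-G_i')\le\beta$, and $\Var G_2'\le\norm{h_{H_0}}_2^2$. Define
$$
W_0\coloneqq\ip Z{\bar v_{H^c}}+G_1',\qquad
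W_\infty\coloneqq W_0+\ip Z{h_{H^c\cup H_1}}+G_2'.
$$

Each of the variables $\ip Z{u-\bar v}$, $\ip Z{\bar v_{H_1}}$ and $G_i-G_i'$ exceeds $1/t$ in absolute value with probability at most $2\exp(-1/(2\beta t^2))=2e^{-2t^2}$. The coupling error exceeds $1/t$ with probability at most $Ce^{-ct^3}\lesssim e^{-2t^2}$. Since $1/t\le\rho$, there is an event $\mathcal B$ with $\PP(\mathcal B)\lesssim e^{-2t^2}\le\delta^2$ outside which
\begin{equation}\label{eq:coupling}
\abs{\ip Zu-W_0}\le5\rho,\qquad\abs{\ip Zv-W_\infty}\le5\rho.
\end{equation}

\smallskip
{\em Step 3: A martingale.}
We join $W_0$ to $W_\infty$ by the martingale $W$ of conditional expectations of $W_\infty$. At time zero, reveal $G_1'$ and the unordered list of values of $Z$ in each block. By exchangeability, and because $h$ sums to zero on each block, the martingale starts at $W_0$. Next, reveal the coordinates $Z(i)$, $i\in H^c\cup H_1$, in order of nonincreasing $\abs{h_i}$. Finally, reveal $G_2'$ along a Brownian motion run for time $\Var G_2'$.

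For $i\in H_1$, the increment is $h_iZ(i)$. For $i$ in a block, it is zero if $i$ is the last index of that block, and otherwise it equals
$$
(h_i-\bar h)(Z(i)-\bar z).
$$
Here $\bar z$ is the average of $Z$ over the unrevealed indices of the block including $i$, and $\bar h$ is the average of $h$ over those indices excluding $i$. Our ordering ensures that $\abs{\bar h}\le\abs{h_i}$, so every increment is at most $4\abs{h_i}$ in absolute value.

Put $\sigma\coloneqq8\rho\ge4\norm h_2$. The jumps of $W$ are at most $\sigma$. By the Azuma--Hoeffding argument, for every stopping time $\nu$ and $x\ge0$, we have on $\{\nu<\infty\}$ that
\begin{equation}\label{eq:azuma}
\PP\{\pm(W_\infty-W_\nu)>x\mid\mathcal F_\nu\}\le\exp(-x^2/2\sigma^2).
\end{equation}

\smallskip
{\em Step 4: Stopping.}
For $\tau\ge0$ we have $(\abs x-\tau)_+=(x-\tau)_++(-x-\tau)_+$. The two halves are handled in the same way, so we only consider
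$$
U\coloneqq(\ip Zv-\tau)_+-(\ip Zu-\tau-4\sigma)_+.
$$
We use a first-passage argument in the style of Kahane \cite{Kah}. Let $b\coloneqq\tau+3\sigma$, and let $\nu$ be the first time at which $W\ge b$, with $\nu=\infty$ if there is none. Given $\nu<\infty$, we have $W_\infty\ge\tau+\sigma$ with probability at least $1/2$, by \eqref{eq:azuma}. Outside $\mathcal B$, this forces $\ip Zv>\tau$. Hence
$$
\PP\{\nu<\infty\}\le2\delta+2\PP(\mathcal B)\lesssim\delta.
$$
Outside $\mathcal B$, the inequality $\ip Zu>\tau+4\sigma$ implies $\nu=0$. Therefore
\begin{equation}\label{eq:U1}
\PP\{U\ne0\}\lesssim\delta.
\end{equation}

The variable $\widetilde U\coloneqq(W_\infty-b)_+-(W_0-b)_+$ vanishes if $\nu=\infty$. Otherwise $\abs{\widetilde U}\le\abs{W_\infty-W_\nu}+\sigma$, because either $\nu=0$ or $W_0<b\le W_\nu\le b+\sigma$. By \eqref{eq:coupling}, $\abs{U-\widetilde U}\le6\sigma$ outside $\mathcal B$. So \eqref{eq:azuma} gives
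\begin{equation}\label{eq:U2}
\PP\big(\{\abs U>7\sigma+x\}\setminus\mathcal B\big)\lesssim\delta\exp(-x^2/2\sigma^2).
\end{equation}
On $\mathcal B$, we use the bound $\abs U\le\abs{\ip Z{v-u}}+4\sigma$. The Cauchy--Schwarz and Hoeffding inequalities yield
\begin{equation}\label{eq:U3}
\PP\big(\{\abs U>4\sigma+x\}\cap\mathcal B\big)
\le\big(2\PP(\mathcal B)\,e^{-x^2/18\rho^2}\big)^{1/2}\lesssim\delta e^{-x^2/36\rho^2}.
\end{equation}
The bounds \eqref{eq:U1}--\eqref{eq:U3} show that $U$ is $(\delta,\rho)$-sparse. \qed

\section{Proofs of Lemmas \ref{lem:over} and \ref{lem:scales}}\label{a:other}

\begin{proof}[Proof of Lemma \ref{lem:over}]
Let $F(z)\coloneqq(\abs{\ip zu}-\tau)_+$. If $\delta\ge1/2$, the claim follows from Khintchine's inequality, so assume $\delta<1/2$. The logarithmic Sobolev inequality on the cube \cite[Theorem 5.1]{BLM} states that
$$
\Ent(f^2)\le\sum_{i=1}^d\E\big(f(Z)-f(Z^{(i)})\big)_+^2,
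$$
where $Z^{(i)}$ is $Z$ with its $i$th sign flipped. Apply it to $f=F^{p/2}$ with $p\ge2$. A flip changes $F$ by at most $2\abs{u_i}$, so the right side is at most $p^2\,\E F^{p-2}\mathbf 1_{\{F>0\}}$. Since $\PP\{F>0\}\le\delta$, Jensen's inequality shows that the left side is at least $\ln(1/\delta)\,\E F^p$. By induction,
$$
\E F^p\le\delta\Big(\frac{p^2}{\ln(1/\delta)}\Big)^{p/2}\quad\text{for even }p.
$$
H\"older's inequality on the event $\{F>0\}$ covers the remaining values of $p$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:scales}]
Split $\JJ$ into two parts, and treat each of them with failure probability $e^{-rt}$.

\smallskip
{\em Case 1: $t\le k_j$ for all $j\in\JJ$.}
Fix a unit vector $a\in\R^\JJ$, and let $f\coloneqq\sum_ja_jf_j/\sqrt{k_j}$. Let $\Omega_l$ be the event that $l$ is the largest index with $f_l(Z)\ne0$. For $j\le l$ and $p\ge2$, the Cauchy--Schwarz inequality and \eqref{eq:moments} give
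$$
\norm{f_j\mathbf 1_{\Omega_l}}_{L^p}\le\norm{f_j}_{L^{2p}}\,\PP(\Omega_l)^{1/(2p)}
\lesssim p\rho\,2^{-l/p}\,2^{(l-j)/4}.
$$
Put $\tilde a_l\coloneqq\sum_{j\le l}2^{-(l-j)/4}\abs{a_j}$, so that $\norm{\tilde a}_2\lesssim1$. Summing over $j$, and then adding the $p$th powers over $l$, we get
$$
N\,\E\abs{f(Z)}^p\le(Cp\rho)^p\sum_{l\in\JJ}k_l^{1-p/2}\,\tilde a_l^{\,p}\le t\Big(\frac{C'p\rho}{\sqrt t}\Big)^p.
$$
By Bernstein's inequality \cite[Theorem 2.10]{BLM}, $\G f\lesssim\rho(\sqrt x+x/\sqrt t)$ with probability at least $1-e^{-x}$. Take $x=rt+\abs\JJ\ln5\lesssim rt$. A union bound over a $1/2$-net of the unit sphere of $\R^\JJ$, with at most $5^{\abs\JJ}$ points, proves the claim.

\smallskip
{\em Case 2: $t>k_j$ for all $j\in\JJ$.}
Now $\sum_{j\in\JJ}k_j\le2t$. The function $f\coloneqq\max_j\abs{f_j}$ therefore satisfies
$$
\PP\{f(Z)>x\}\le\frac{Ct}N\,e^{-cx^2/\rho^2},
\quad\text{and hence}\quad
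\E\exp\Big(\frac{cf(Z)^2}{2\rho^2}\Big)\le1+\frac{Ct}N.
$$
By independence and Markov's inequality, $\sum_if(Z_i)^2\lesssim r\rho^2t$ with probability at least $1-e^{-rt}$. On this event, \eqref{eq:hardy} and \eqref{eq:moments} give
$$
\sum_{j\in\JJ}[f_j]_{j,t}^2\lesssim\sum_{j\in\JJ}\frac{S_{k_j}(f)^2}{k_j}+\rho^2\sum_{j\in\JJ}k_j\lesssim r\rho^2t,
$$
as required.
\end{proof}

\end{appendices}

\end{document}
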